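\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rdep}{R_{\mathrm{dep}}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Pricing with Dependent Hallucinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds a private signal about a buyer's value, and the signal is either
exact or hallucinated. Tang, Tao and Wang found the best tradeoff between
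consistency $C$ and robustness $R$ when a hallucination is an independent draw
from the prior, and argued that independence is the natural adversarial case.
We show that dependence is strictly worse, and determine by how much.

We let a hallucination depend arbitrarily on the value, provided that it is still
distributed as the prior and that the buyer cannot guess it exactly. For atomless
priors of bounded support, we find the exact worst-case frontier. It is given by
the renewal function of the uniform distribution. The best symmetric guarantee
falls from $0.822$ to $e/(e+1)\approx0.731$, and the robustness available under
perfect consistency falls from $1/2$ to $0$. The impossibility holds even if the
seller knows the joint distribution and may use subsidies and bets on the signal.
It is matched by a randomized posted price with a discount for guessing the
signal, which needs to know only the monopoly price. We also find the exact
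frontier against the class of exchangeable hallucinations, which models swapped
records. Its symmetric point is about $0.759$.
\end{abstract}

\section{Introduction}

A seller offers one item to one buyer whose value is drawn from a known prior
$\F$. With no further information, he can do no better than post the monopoly
price~\cite{Mye81}. Suppose that he also receives a prediction of the value from
a language model or a data vendor, and cannot tell whether it is sound.

Tang, Tao and Wang~\cite{TTW26a} recently showed that such a prediction is worth
a great deal if it is kept private. In their model the signal either equals the
value or is a \emph{hallucination}, an independent draw from $\F$. A mechanism is
$C$-consistent if it collects a $C$ fraction of the value in the first case, and
$R$-robust if it collects an $R$ fraction of the monopoly revenue in the second.
They proved that the best robustness that can be guaranteed for all priors is
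\[
\Rind(C)=\inf_{\beta>0}\Bigl[1+\beta-C\beta(1+\beta)\ln\bigl(1+\tfrac1\beta\bigr)\Bigr].
\]
In particular, both $(C,R)=(1,\frac12)$ and $C=R\approx0.822$ are achievable.

This model makes two assumptions about a wrong signal: it has the right
distribution, and it is independent of the truth. The seller can test the first
by looking at his signals. He cannot test the second in this way, and it fails
under ordinary errors. If a vendor attaches the right records to the wrong
customers, the distribution of signals is unchanged, but a customer is more
likely to be confused with a neighbor or a relative than with a stranger.

The justification for independence in~\cite[Section~1.3]{TTW26a} is that it is
the natural adversarial case, since a correlated signal would tell the seller
something he could use. This suggests that their guarantees should survive
without it, and leads to our question.
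\begin{quote}
How much of the consistency--robustness frontier remains if hallucinations have
the right distribution but need not be independent of the value?
\end{quote}

\subsection{Our Model}

We keep the model of~\cite{TTW26a} and drop independence. The buyer knows her
value $v$, and the seller privately observes a signal $s$. Throughout the paper,
priors are atomless and have bounded support. There are two regimes.
\begin{itemize}
\item The signal is \emph{accurate}: $s=v$. A mechanism is $C$-consistent if it
earns at least $Cv$ for every $v$.
\item The signal is \emph{hallucinatory}: $(v,s)$ has a joint law $J$ whose two
marginals are $\F$, and the law of $s$ given $v$ has no atoms. We call $J$ a
\emph{hallucination}. A mechanism is $R$-robust against $J$ if it earns at least
$R\cdot\opt(\F)$ under $J$, where $\opt(\F)$ is the monopoly revenue.
\end{itemize}
The buyer knows the regime and $J$, while the seller does not know the regime.
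The condition on atoms keeps the signal private: the buyer has probability zero
of guessing a hallucinated signal. The model of~\cite{TTW26a} is the case
$J=\F\otimes\F$.

Two subclasses will be of interest. A hallucination is \emph{exchangeable} if
$(v,s)$ and $(s,v)$ have the same law, as when records are swapped between pairs
of customers. It is \emph{$\kappa$-bounded} if $J\le\kappa\cdot\F\otimes\F$, so
that no event is more than $\kappa$ times as likely as under independence.

\subsection{Our Results}

Let $U(y)$ be the expected number of independent uniform $[0,1]$ variables that
must be added for the sum to exceed $y$. This is the renewal function of the
uniform distribution, and it equals $e^y$ on $[0,1]$. Our main result expresses
the frontier in terms of $U$.

\begin{theorem}[Optimal Tradeoff under Dependence]\label{thm:main}
For $C\in(0,1]$, let
\[
\Rdep(C)\triangleq\inf_{Y\ge0}\ \frac{1+(1-C)\int_0^YU(y)\dd y}{1+Y}.
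\]
\begin{itemize}
\item (Achievability) For every prior $\F$, there is a $C$-consistent mechanism
that is $\Rdep(C)$-robust against all hallucinations at once. It depends on $\F$
only through the monopoly price.
\item (Optimality) For every $R>\Rdep(C)$, there are a prior $\F$ and a single
hallucination $J$ such that no mechanism is $C$-consistent and $R$-robust against
$J$, even if it is designed for this $\F$ and $J$.
\end{itemize}
\end{theorem}

For $C\le e/(e+1)$ the frontier is the curve $C+Re^{-C/R}=1$, and its symmetric
point is $C=R=e/(e+1)$. As $C\to1$ we have $\Rdep(C)\sim2\sqrt{1-C}$.

The impossibility covers all incentive compatible mechanisms with interim
individual rationality. These may pay the buyer, or make her commit before she
sees the price, and the optimal mechanism of~\cite{TTW26a} is allowed to do both.
Our matching mechanism does neither. It has the \emph{guess-for-discount} form
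that~\cite{TTW26a} introduced for $C=1$: the seller draws a price, lowers it to at
most $s$ if the buyer guesses $s$, and then lets her accept or refuse. The buyer
simply guesses her own value, so she need not know the regime or $J$. The same
mechanism also handles signals that are accurate on an arbitrary part of the
population (Proposition~\ref{prop:ach}).

\paragraph{Technical Overview.}
The proof has a primal half and a dual half.

\emph{Step 1: The mechanism.} Since $v$ and $s$ have the same law, any term
$H(v)-H(s)$ has mean zero. We therefore look for prices under which a buyer above
the monopoly price pays at least a constant plus such a term. A steep $H$ helps
consistency, because it lets the seller withhold low prices after a high signal.
But it must be paid for with high prices after a low signal, and these use up
probability. If the consistency constraint is to be tight at every high signal,
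the inverse of $H$, in the coordinate $1-1/v$, must solve the uniform renewal
equation.

\emph{Step 2: The hard instance.} A joint law with equal marginals is one step of
a stationary Markov chain, from $s$ to $v$. Our chain moves downward from every
high state and restarts from every low one. Thus a high signal always
overestimates the value, and consistency stops the seller from undercutting it
often. A low signal is followed by a truncated equal-revenue value, from which
little can be earned. A seller who knew this law could still exploit it with bets
in the style of Cr\'emer and McLean~\cite{CM88}. We prevent this by perturbing the
law so that buyers with many different values hold the same belief.

\paragraph{Swapped Records.}
The hard instance above is asymmetric: a high signal always errs upward. One
might hope that symmetric errors restore the frontier $\Rind$. They do so at
$C=1$, but at no $C\in(0,1)$.

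\begin{theorem}\label{thm:ex}
For $C\in(0,1]$, let
\[
\Rex(C)\triangleq\inf_{0<\lambda\le1}\ \frac{1+(1-C)\ln(1/\lambda)}{2-\lambda}.
\]
For every prior, some $C$-consistent guess-for-discount mechanism is
$\Rex(C)$-robust against all exchangeable hallucinations at once. For every
$R>\Rex(C)$, there is a prior for which no $C$-consistent mechanism is $R$-robust
against all of them at once. Moreover,
\[
1-C<\Rdep(C)<\Rex(C)<\Rind(C)\qquad\text{for all }C\in(0,1).
\]
\end{theorem}

Here $1-C$ is the guarantee of randomizing between posting the signal and posting
the monopoly price. Unlike Theorem~\ref{thm:main}, this impossibility uses the
seller's ignorance of $J$. Table~\ref{tab} compares the frontiers.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Hallucination & $C=0.5$ & $C=0.75$ & $C=0.9$ & $C=1$ & $C=R$\\
\midrule
Independent \cite{TTW26a} & 0.968 & 0.871 & 0.749 & $1/2$ & 0.822\\
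Exchangeable (Theorem~\ref{thm:ex}) & 0.896 & 0.765 & 0.643 & $1/2$ & 0.759\\
Arbitrary (Theorem~\ref{thm:main}) & 0.882 & 0.714 & 0.511 & $0$ & 0.731\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case robustness at several levels of consistency.}
\label{tab}
\end{table}

\paragraph{Perfect Consistency.}
Under independence, every prior admits $(C,R)=(1,\frac12)$, and some, such as the
uniform distribution on $[0,1]$, admit $C=R=1$~\cite{TTW26a}. We find the exact
rate at which the first guarantee decays with dependence. We also show that under
unrestricted dependence no prior retains any guarantee at $C=1$.

\begin{theorem}\label{thm:perfect}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\kappa\ge1$. Every prior admits a $1$-consistent mechanism that is
$\frac1{2\kappa}$-robust against all $\kappa$-bounded hallucinations. For every
$R>\frac1{2\kappa}$, there are a prior and a single $\kappa$-bounded hallucination
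against which no $1$-consistent mechanism is $R$-robust.
\item[(ii)] For every prior and every $R>0$, there is a hallucination against
which no $1$-consistent mechanism is $R$-robust.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

\paragraph{Pricing with Unreliable or Hidden Signals.}
The closest work is~\cite{TTW26a}. Besides the model and the guess-for-discount
format, we take from it the observation that consistency caps the utility of a
buyer whose signal is hallucinatory. Lemma~\ref{lem:cap} is a local form of that
cap. Their extremal priors, under which $1/v$ is uniform on an interval, reappear
here as the transition laws of our Markov chain. Lobel, Moreira and
Mouchtaki~\cite{LMM25} study auctions in which a signal is exact with a known
probability and otherwise independent of the value. Independent hidden samples
are used for prior-independent pricing in~\cite{FHL21,TTW26b}. We know of no
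earlier consistency--robustness bound for hallucinations that have the right
marginal and depend arbitrarily on the value.

\paragraph{Correlation and Robust Mechanism Design.}
Correlation often permits full surplus extraction~\cite{CM88}. Neeman~\cite{Nee04}
observed that this fails when beliefs do not determine values. Chung and
Ely~\cite{CE07} justified dominant-strategy mechanisms by constructing beliefs
against which nothing else does better. Our perturbation applies these two ideas,
using a rearrangement similar to the shuffles of copula theory~\cite{MST92}. Worst
cases over joint laws with given marginals were studied for multi-item screening
by Carroll~\cite{Car17} and by Gravin and Lu~\cite{GL18}. As in that work, and in
optimal transport generally, our guarantee is certified by dual variables for the
marginal constraints.

\paragraph{Mechanism Design with Predictions.}
Consistency and robustness come from Lykouris and Vassilvitskii~\cite{LV21}, and
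were brought to mechanism design in~\cite{ABG+24,XL22}. There a wrong prediction
is unrestricted. For example, Sundar et al.~\cite{SSPS26} show that randomizing
between a predicted price and a fallback auction is Pareto optimal within a class
of universally truthful auctions. Shen, Vitercik and Wikum~\cite{SVW25} study
online algorithms with calibrated predictions. Calibration restricts the truth
conditional on the prediction, whereas we fix only the marginal laws.

\section{Preliminary}\label{sec:prelim}

A \emph{prior} $\F$ is an atomless distribution on $[0,\infty)$ with bounded
support. We also write $\F$ for its distribution function. We fix a monopoly
price $p^*>0$, so that $\opt(\F)=p^*\,\P[v\ge p^*]$. A hallucination $J$ is
specified by atomless conditional laws $J_v$ such that $v\sim\F$ and $s\sim J_v$
give $s\sim\F$.

Let $\mathcal J$ be the set of hallucinations that the seller considers possible.
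A \emph{type} $k$ of the buyer is either $(v,\mathsf A)$ or $(v,J)$, with $v\ge0$
and $J\in\mathcal J$. Its \emph{belief} $G_k$ about the signal is the point mass
at $v$ in the first case and $J_v$ in the second. By the revelation principle, a
mechanism consists of an allocation $x(s,k)\in[0,1]$ and a payment
$p(s,k)\in\mathbb R$ such that, for every type $k$ with value $v$ and every type
$k'$,
\begin{align*}
\text{IC:}\quad&\E_{s\sim G_k}[v\,x(s,k)-p(s,k)]\ge\E_{s\sim G_k}[v\,x(s,k')-p(s,k')],\\
\text{IR:}\quad&\E_{s\sim G_k}[v\,x(s,k)-p(s,k)]\ge0 .
\end{align*}
It is $C$-consistent if $p(v,(v,\mathsf A))\ge Cv$ for all $v$. Its revenue under
$J$ is $\E_{(v,s)\sim J}[p(s,(v,J))]$.

In a $C$-consistent mechanism, the type $(s,\mathsf A)$ has utility at most
$(1-C)s$. Its IC constraints therefore give
\begin{equation}\label{eq:cap}
s\,x(s,k)-p(s,k)\le(1-C)s\qquad\text{for all }s\text{ and }k.
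\end{equation}
Our impossibility results use consistency only through~\eqref{eq:cap}.

A \emph{guess-for-discount} mechanism assigns to each signal $s$ a random price
$P_s\in[0,\infty]$. The buyer names a number without seeing $s$ or $P_s$. She is
offered the price $\min(P_s,s)$ if she named $s$, and $P_s$ otherwise. She buys if
the offer is at most her value. Naming her own value is optimal whenever her
belief has no atom elsewhere, and so it is optimal for every type. As
in~\cite{TTW26a}, ties are resolved in favor of this intended behavior. The
resulting direct mechanism is IC and IR. It is $C$-consistent if
$\E[\min(P_s,s)]\ge Cs$ for all $s$, and when $s\ne v$ it collects
\[
r(v,s)\triangleq\E\bigl[P_s\,\ind[P_s\le v]\bigr].
\]

\section{Mechanisms with Perfect Consistency}\label{sec:perfect}

We begin with Theorem~\ref{thm:perfect}, which shows most directly why an
informative hallucination can hurt. When $C=1$, inequality~\eqref{eq:cap} reads
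$p(s,k)\ge s\,x(s,k)$. Write $x$ for $x(s,(v,J))$. Then IR gives
\begin{equation}\label{eq:perfect}
\E_J[(v-s)\,x\mid v]\ge0,\qquad\text{and the revenue under $J$ is at most }\E_J[v\,x].
\end{equation}

\subsection{Near Misses}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}(ii)]
Cut $[0,\infty)$ into consecutive intervals $B_1,\dots,B_n$ of probability $1/n$
each. For $v\in B_i$, draw $s$ from $\F$ conditioned on $B_{i+1}$, where
$B_{n+1}=B_1$. This is a hallucination. If $v\notin B_n$, then $s>v$ almost
surely, and \eqref{eq:perfect} forces $x=0$ almost surely. The revenue is thus at
most $\E[v\,\ind[v\in B_n]]$, which tends to $0$ as $n\to\infty$.
\end{proof}

For the uniform prior on $[0,1]$, this signal is within $2/n$ of the value with
probability at least $1-1/n$. The seller nearly knows the value but cannot act on
it, because any price below the signal would also attract a buyer whose signal is
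accurate.

\subsection{Bounded Dependence}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}(i)]
\emph{Achievability.} Take $P_s=\max(s,p^*)$, which is $1$-consistent. Let
$q=\P[v\ge p^*]$, $A=1-\F(v)$ and $B=\min(1-\F(s),q)$. Up to a null set, a sale
occurs exactly when $A\le B$. Each sale earns at least $p^*$, so it suffices to
show that $\P[A\le B]\ge q/(2\kappa)$.

On the event $A\le q$, define $W=A-B+q\,\ind[A\le B]\in[0,q]$. The variables
$\min(A,q)$ and $B$ have the same law, and $\min(A,q)\ge B$ when $A>q$. Hence
$\E[(A-B)\ind[A\le q]]\le0$, and so
\[
q\,\P[A\le B]\ge\E\bigl[W\,\ind[A\le q]\bigr].
\]
For fixed $B$, the map $A\mapsto W$ is a rotation of $[0,q]$. So for $w\in[0,q]$
the event $\{A\le q,\ W\le w\}$ has probability $w$ under $\F\otimes\F$, and at
most $\kappa w$ under $J$. Therefore
\[
\E\bigl[W\,\ind[A\le q]\bigr]\ge\int_0^{q/\kappa}(q-\kappa w)\dd w=\frac{q^2}{2\kappa}.
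\]

\emph{Optimality.} Let $X$ and $D$ be independent and uniform on $[0,1]$ and
$[0,1/\kappa]$, and let $X'=(X+D)\bmod1$. For $\epsilon,N>0$, set
\[
v=1+\epsilon e^{N(X-1)},\qquad s=1+\epsilon e^{N(X'-1)}.
\]
This is a $\kappa$-bounded hallucination for a prior on $[1,1+\epsilon]$, and
$\opt(\F)\ge1$. We always have $v-s\le v-1$. If $X'\ge X+\epsilon$, then
$v-s\le-(v-1)(e^{N\epsilon}-1)$. Thus \eqref{eq:perfect} implies
$\E[x\,\ind[X'\ge X+\epsilon]]\le1/(e^{N\epsilon}-1)$. Also,
\[
\P[X'<X+\epsilon]\le\P[X+D\ge1]+\P[D<\epsilon]\le\frac1{2\kappa}+\kappa\epsilon.
\]
The revenue is at most
$(1+\epsilon)\bigl(\frac1{2\kappa}+\kappa\epsilon+\frac1{e^{N\epsilon}-1}\bigr)$.
Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Optimal Tradeoff under Dependence (Theorem~\ref{thm:main})}\label{sec:main}

At $C=1$ we have $\Rdep(1)=0$, and Theorem~\ref{thm:main} follows from
Section~\ref{sec:perfect}. Fix $C\in(0,1)$. We construct the mechanism in
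Section~\ref{sec:mech} and the hard instance in Section~\ref{sec:hard}.

\subsection{The Optimal Mechanism}\label{sec:mech}

Choose the unit of money so that $p^*=1$. Let $z(v)=1-1/v$ for $v\ge1$, and
$z(v)=0$ for $v<1$. In this coordinate, both feasibility and consistency become
bounds on the area under the payment curve.

\begin{lemma}\label{lem:price}
Let $\pi:[0,1)\to[0,\infty)$ be nondecreasing and right-continuous, with
$\int_0^1\pi\le1$. There is a random price $P\in[1,\infty]$ such that, for all
$v\ge1$,
\[
\E\bigl[P\,\ind[P\le v]\bigr]=\pi(z(v)),\qquad
\E[\min(P,v)]=v\Bigl(1-\int_0^{z(v)}\pi\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathrm d\pi$ be the Stieltjes measure of $\pi$, with an atom $\pi(0)$ at
$0$. The measure $(1-\zeta)\dd\pi(\zeta)$ has mass $\int_0^1\pi\le1$. Draw $\zeta$
from it and set $P=1/(1-\zeta)$. With the remaining probability set $P=\infty$.
The first identity is immediate. The second follows from
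\[
\E[(v-P)^+]=\int_{[0,z(v)]}\bigl(v(1-\zeta)-1\bigr)\dd\pi(\zeta)
=v\int_{[0,z(v)]}(z(v)-\zeta)\dd\pi(\zeta)=v\int_0^{z(v)}\pi.\qedhere
\]
\end{proof}

We will choose a curve $\pi_a$ for each $a\in[0,1)$ and obtain $P_s$ from
$\pi_{z(s)}$. This defines a $C$-consistent mechanism provided that
\begin{equation}\label{eq:areas}
\int_0^1\pi_a\le1\qquad\text{and}\qquad\int_0^a\pi_a\le1-C\qquad\text{for all }a.
\end{equation}
For signals $s<1$, consistency is automatic because $P_s\ge1$.

\paragraph{The Renewal Function.}
We recall some standard facts~\cite[Chapter~XI]{Fel71}. Let $S_n$ be a sum of $n$
independent uniform $[0,1]$ variables, so that $U(y)=\sum_{n\ge0}\P[S_n\le y]$.
In particular, $U(y)=0$ for $y<0$. For $y\ge0$ the $n$th term is at most
$y^n/n!$, with equality if $y\le1$. Hence $U$ is continuous and strictly
increasing on $[0,\infty)$, and $U(y)=e^y$ on $[0,1]$. Conditioning on the first
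summand gives
\begin{equation}\label{eq:renewal}
U(y)=1+\int_{y-1}^yU(t)\dd t\ \ge\ 1+U(y-1)\qquad(y\ge0).
\end{equation}

For $\theta\in(0,1]$, let $I(\theta)=\int_0^\infty(1-\theta U(y))^+\dd y$. This
is continuous and decreasing, and $I(1)=0$. So $\theta/(1+I(\theta))$ increases
continuously from $0$ to $1$. For the rest of this section, define
$\theta\in(0,1)$ and $R$ by
\begin{equation}\label{eq:theta}
R=\frac1{1+I(\theta)},\qquad 1-C=\theta R.
\end{equation}

\begin{lemma}\label{lem:formula}
$R=\Rdep(C)$.
\end{lemma}

\begin{proof}
For every $Y\ge0$,
\[
R(1+Y)-(1-C)\int_0^YU=R\Bigl(1+\int_0^Y(1-\theta U)\Bigr)\le R\,(1+I(\theta))=1,
\]
with equality when $U(Y)=1/\theta$.
\end{proof}

If $\theta\ge1/e$, then $1+I(\theta)=\theta+\ln(1/\theta)$. So
$C=R\ln(1/\theta)$ and $C+Re^{-C/R}=1$, and $\theta=1/e$ gives $C=R=e/(e+1)$. As
$\theta\to0$, the renewal theorem $U(y)/y\to2$ gives $I(\theta)\sim1/(4\theta)$,
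and hence $R\sim2\sqrt{1-C}$. These are the formulas stated after
Theorem~\ref{thm:main}.

Define the \emph{potential} $h:[0,1]\to[0,\infty)$ by
\[
h(z)=0\quad\text{for }z\le\theta,\qquad \theta\,U(h(z))=z\quad\text{for }z>\theta.
\]
It is continuous and nondecreasing. For $t\ge0$, we have $h(z)>t$ exactly when
$z>\theta U(t)$. In particular, $\int_0^1h=I(\theta)$. The next identity is used
in both halves of the proof.

\begin{lemma}\label{lem:key}
For every $a\in(\theta,1)$, we have $\int_0^a\bigl(1+h(z)-h(a)\bigr)^+\dd z=\theta$.
\end{lemma}

\begin{proof}
Let $y=h(a)$, so that $a=\theta U(y)$. For every $t\le y$, including negative
$t$, the set $\{z\in[0,a]:h(z)>t\}$ has length $a-\theta U(t)$. By
\eqref{eq:renewal}, the integral equals
\[
\int_{y-1}^y\bigl(a-\theta U(t)\bigr)\dd t=\theta\Bigl(U(y)-\int_{y-1}^yU\Bigr)=\theta.\qedhere
\]
\end{proof}

Our mechanism is the guess-for-discount mechanism with payment curves
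\begin{equation}\label{eq:mech}
\pi_a(z)=R\,\bigl(1+h(z)-h(a)\bigr)^+.
\end{equation}

\begin{proposition}\label{prop:ach}
The curves \eqref{eq:mech} define a $C$-consistent mechanism. Let $(v,s)$ have
any joint law with both marginals $\F$, and let the buyer name her own value.
Then the revenue is at least
\[
C\cdot\E\bigl[v\,\ind[s=v]\bigr]+\Rdep(C)\cdot p^*\,\P[v\ge p^*,\ s\ne v].
\]
In particular, the mechanism is $\Rdep(C)$-robust against every hallucination.
\end{proposition}

\begin{proof}
We check \eqref{eq:areas}. First, $\int_0^1\pi_a\le R(1+\int_0^1h)=1$. Second,
$\int_0^a\pi_a$ equals $Ra$ if $a\le\theta$, and equals $R\theta$ otherwise by
Lemma~\ref{lem:key}. In both cases it is at most $R\theta=1-C$.

Let $H(v)=h(z(v))$. This function is bounded and nonnegative, and it vanishes for
$v<1$. We claim that the expected payment at $(v,s)$ is at least
\[
Cv\,\ind[s=v]+R\,\ind[v\ge1,\ s\ne v]+R\,\bigl(H(v)-H(s)\bigr).
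\]
If $s=v$, this is consistency. If $s\ne v$ and $v\ge1$, it holds because
$r(v,s)=R(1+H(v)-H(s))^+$. If $s\ne v$ and $v<1$, the expression is at most zero.
Now take expectations and use $\E[H(v)]=\E[H(s)]$.
\end{proof}

For example, suppose that the signal is accurate with probability $\gamma$,
independently of $v$, and otherwise follows any hallucination. The revenue is
then at least $\gamma C\,\E[v]+(1-\gamma)\Rdep(C)\opt(\F)$, and neither party
needs to know $\gamma$.

At the symmetric point $C=R=e/(e+1)$ the prices are elementary. The seller offers
the monopoly price $1$ with probability $R\min\{1,\ln\frac s{s-1}\}$, read as $R$
when $s\le1$. He offers prices $t\ge e/(e-1)$ with density $R/(t^2(t-1))$,
whatever the signal. Otherwise he sells only after a correct guess.

\subsection{The Worst-Case Hallucination}\label{sec:hard}

We proceed in three steps. We first show that any mechanism is dominated by a
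random price on buyers who share a concentrated belief. We then construct a joint
law on which random prices do badly. Finally, we perturb that law so that every
buyer has a concentrated belief.

\begin{lemma}[Buyers with a Common Belief]\label{lem:cap}
Fix a $C$-consistent mechanism with $C\in(0,1]$, and a law $G$ on
$[\ell,(1+\delta)\ell]$, where $\ell,\delta>0$. There is a measure $\Gamma$ on
$[0,\infty)$, of mass at most $1$, such that:
\begin{enumerate}
\item[(a)] every type with belief $G$ and value $v$ pays at most
$\int_{[0,v]}t\dd\Gamma(t)$ in expectation;
\item[(b)] $\int\bigl((1+\delta)s-t\bigr)^+\dd\Gamma(t)\le(1-C+3\delta)\,s$ for
every $s\in[\ell,(1+\delta)\ell]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each type $k$ with belief $G$, let $x_k$ and $p_k$ be its expected allocation
and payment under $G$. Averaging \eqref{eq:cap} over $G$ gives
$\ell x_k-p_k\le(1-C)(1+\delta)\ell$. For $t\ge0$, let
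\[
u(t)=\max\Bigl\{0,\ \sup_k\,(t\,x_k-p_k)\Bigr\}.
\]
Then $u(\ell)\le(1-C)(1+\delta)\ell$, and $u$ is finite, convex, nondecreasing and
$1$-Lipschitz. Define $\Gamma$ by letting $\Gamma([0,t])$ be the right derivative
$u'_+(t)$.

If $k$ has value $v$, then IC and IR give $u(v)=vx_k-p_k$. Hence $x_k$ is a
subgradient of $u$ at $v$, and $x_k\le u'_+(v)$. Since $u(0)\ge0$,
\[
p_k\le v\,u'_+(v)-u(v)+u(0)=\int_{[0,v]}t\dd\Gamma(t).
\]
This is (a). The integral in (b) equals $u((1+\delta)s)-u(0)$, which is at most
\[
u(\ell)+(s-\ell)+\delta s\le(1-C)(1+\delta)s+2\delta s\le(1-C+3\delta)s.\qedhere
\]
\end{proof}

\paragraph{Constructing the Prior.}
Fix $L\in(\theta,1)$. For $a\in(\theta,L]$, let
\[
d(a)=a-\theta\,U(h(a)-1).
\]
By \eqref{eq:renewal}, $\theta\le d(a)\le a$. Consider the Markov chain on $[0,L]$
that moves from state $a$ as follows.
\begin{itemize}
\item If $a\le\theta$, it \emph{restarts}: the next state is uniform on $[0,L]$.
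\item If $a>\theta$, it \emph{descends}: the next state is uniform on $[a-d(a),a]$.
\end{itemize}

This chain has a stationary law. To see this, start it at a state $Z_1$ uniform
on $[0,L]$, and let $T$ be the first index with $Z_T\le\theta$. Each descent
lowers the state by at least $\theta/2$ with probability at least $1/2$, so
$\E[T]<\infty$. Since $Z_{T+1}$ has the law of $Z_1$, the measure
$\nu(\cdot)=\E[\sum_{n=1}^T\ind[Z_n\in\cdot\,]]/\E[T]$ is stationary. It is
atomless because every transition law is.

Draw $a\sim\nu$, let $z$ be the next state, and set
\[
s=\frac1{1-a},\qquad v=\frac1{1-z}.
\]
Let $K$ be the law of $(v,s)$. By stationarity its two marginals agree, and we
take this marginal as our prior $\F$. It is atomless and supported in
$[1,1/(1-L)]$, so $\opt(\F)\ge1$.

\begin{lemma}\label{lem:chain}
Under $K$, for every $t>0$,
\begin{equation}\label{eq:curves}
t\,\P[v\ge t\mid s]\le
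\begin{cases}
1&\text{if }a\le\theta,\\
(1-t/s)^+/d(a)&\text{if }a>\theta.
\end{cases}
\end{equation}
Moreover, with $\epsilon_L=I(\theta)-\frac1L\int_0^Lh$,
\begin{equation}\label{eq:value}
\P[a\le\theta]+(1-C)\,\E\Bigl[\frac{\ind[a>\theta]}{d(a)}\Bigr]\le R+\epsilon_L .
\end{equation}
\end{lemma}

\begin{proof}
The event $v\ge t$ is the event $z\ge1-1/t$. After a restart, $z$ is
stochastically dominated by a uniform $[0,1]$ variable, so this event has
probability at most $1/t$. After a descent, it has probability at most
$(a-1+1/t)^+/d(a)=(1/t-1/s)^+/d(a)$. This proves \eqref{eq:curves}.

Let $a>\theta$. If $h(a)<1$, then $a-d(a)=0$, and otherwise
$h(a-d(a))=h(a)-1$. In either case, $1+h(z)-h(a)$ is nonnegative on $[a-d(a),a]$
and nonpositive on $[0,a-d(a))$. Lemma~\ref{lem:key} therefore gives
\[
\E[1+h(z)-h(a)\mid a]=\theta/d(a).
\]
For $a\le\theta$, the same conditional expectation is $1+I(\theta)-\epsilon_L$.
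By stationarity, $\E[h(z)]=\E[h(a)]$, and so
\[
1=\P[a\le\theta]\,\bigl(1+I(\theta)-\epsilon_L\bigr)
+\theta\,\E\Bigl[\frac{\ind[a>\theta]}{d(a)}\Bigr].
\]
Multiplying by $R$ and using \eqref{eq:theta}, we find that the left side of
\eqref{eq:value} equals $R+R\,\P[a\le\theta]\,\epsilon_L$. Finally,
$\epsilon_L\ge0$ because $h$ is nondecreasing.
\end{proof}

\paragraph{Constructing the Hallucination.}
Fix $\delta>0$. Consider the finitely many cells
$B_i=[(1+\delta)^i,(1+\delta)^{i+1})$ of positive probability under $\F$, and let
$m_{ij}=\P_K[v\in B_i,\ s\in B_j]$. Both marginals of $K$ are $\F$, so
\[
\sum_jm_{ij}=\F(B_i),\qquad\sum_im_{ij}=\F(B_j).
\]
Since $\F$ is atomless, the first identity lets us split each $B_i$ into
intervals $D_{ij}$ with $\F(D_{ij})=m_{ij}$. Define $J$ by
\[
J_v=\F(\,\cdot\mid B_j)\qquad\text{for }v\in D_{ij},
\]
with $J_v=\F$ on the remaining null set of values. By the second identity, the
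signal has law $\F$. So $J$ is a hallucination, and it gives each pair of cells
the same probability as $K$ does. All buyers in $\bigcup_iD_{ij}$ hold the same
belief, so bets on the signal cannot separate them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Achievability is Proposition~\ref{prop:ach}. For optimality, fix any
$C$-consistent mechanism for $\mathcal J=\{J\}$. Let $\Gamma_j$ be the measure
that Lemma~\ref{lem:cap} gives for the belief $\F(\,\cdot\mid B_j)$, and let
$\Pi_j(w)=\int_{[0,w]}t\dd\Gamma_j(t)$. Write $j(s)$ for the index of the cell
that contains $s$. Each $\Pi_j$ is nondecreasing, so by Lemma~\ref{lem:cap}(a)
the revenue under $J$ is at most
\[
\sum_{i,j}m_{ij}\,\Pi_j\bigl((1+\delta)^{i+1}\bigr)
\le\E_K\bigl[\Pi_{j(s)}\bigl((1+\delta)v\bigr)\bigr]
=\E_{s\sim\F}\Bigl[\int t\,\P_K\bigl[v\ge\tfrac t{1+\delta}\bigm|s\bigr]\dd\Gamma_{j(s)}(t)\Bigr].
\]
We bound the inner integral by applying \eqref{eq:curves} at $t/(1+\delta)$. If
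$a\le\theta$, it is at most $1+\delta$. If $a>\theta$, then by
Lemma~\ref{lem:cap}(b) it is at most
\[
\frac1{s\,d(a)}\int\bigl((1+\delta)s-t\bigr)^+\dd\Gamma_{j(s)}(t)\le\frac{1-C+3\delta}{d(a)}.
\]
By \eqref{eq:value} and $d(a)\ge\theta$, the revenue is at most
$R+\epsilon_L+3\delta/\theta$. Here $R=\Rdep(C)$ and $\opt(\F)\ge1$. The two error
terms vanish as $L\to1$ and $\delta\to0$, which proves the theorem.
\end{proof}

\section{Exchangeable Hallucinations (Theorem~\ref{thm:ex})}\label{sec:ex}

Under an exchangeable hallucination, revenue depends only on the sums
$r(v,s)+r(s,v)$. Each overestimate is paired with an underestimate of the same
size, which rules out the long descents of Section~\ref{sec:hard}. We prove the
three claims of Theorem~\ref{thm:ex} in turn.

\begin{proof}[Proof of achievability]
For $C=1$ we have $\Rex(1)=1/2$. By symmetry, the price $P_s=\max(s,p^*)$ sells
with probability $\frac12\P[\max(v,s)\ge p^*]\ge\frac12\P[v\ge p^*]$, which
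suffices.

Let $C\in(0,1)$ and $p^*=1$. For $\eta\in(0,1]$, put $g(z)=\min(1,\eta/z)$, with
$g(0)=1$, and
\[
\tilde I(\eta)=\int_0^1(1-g)=1-\eta+\eta\ln\eta.
\]
This is continuous and decreasing in $\eta$, and $\tilde I(1)=0$. As in
\eqref{eq:theta}, there are unique $\eta\in(0,1)$ and $R$ with
$R=1/(1+\tilde I(\eta))$ and $1-C=\eta R$. For $\lambda\in(0,1]$,
\[
R(2-\lambda)-(1-C)\ln(1/\lambda)=R\,(2-\lambda+\eta\ln\lambda)\le1,
\]
with equality at $\lambda=\eta$. Hence $R=\Rex(C)$. Use the payment curves
\[
\pi_a(z)=\begin{cases}R\,g(a)&\text{if }z<a,\\ R\,(2-g(z))&\text{if }z\ge a.\end{cases}
\]
They are nondecreasing and right-continuous. They satisfy \eqref{eq:areas},
because $\int_0^1\pi_a\le R\int_0^1(2-g)=1$ and
$\int_0^a\pi_a=R\,a\,g(a)\le R\eta=1-C$.

If $v>s\ge1$, then $r(v,s)+r(s,v)=R(2-g(z(v)))+R\,g(z(v))=2R$. If $v\ge1>s$, then
$r(v,s)\ge R$. So for all $v\ne s$,
\[
r(v,s)+r(s,v)\ge R\,\bigl(\ind[v\ge1]+\ind[s\ge1]\bigr).
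\]
Under an exchangeable hallucination, the left side has mean twice the revenue,
and the right side has mean $2R\cdot\opt(\F)$.
\end{proof}

\begin{proof}[Proof of optimality]
Fix integers $1\le m<n$, and let $t_i=n/(n-i)$ for $0\le i<n$. Take $\delta>0$ so
small that $[1,1+\delta]$ and the \emph{high cells} $B_i=[t_i,(1+\delta)t_i]$,
$m\le i<n$, are pairwise disjoint. Split $[1,1+\delta]$ into $n$ equal \emph{low
cells} $A_0,\dots,A_{n-1}$. Let $\F$ choose one of these $2n-m$ cells uniformly,
and then a uniform point in it. Then $\opt(\F)\ge1$.

For each $c\in\{0,\dots,n-1\}$, pair the cells as follows. Let $i=(j+c)\bmod n$.
Pair $A_j$ with $B_i$ if $i\ge m$, and with itself otherwise. Let $J^c$ draw the
signal uniformly from the partner of the cell containing $v$. Each $J^c$ is an
exchangeable hallucination. Fix a $C$-consistent mechanism for a family
$\mathcal J$ that contains them all. We bound its revenue for a uniformly random
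$c$, conditional on the cell of the signal. The buyer's belief is uniform on that
cell whatever $c$ is, so Lemma~\ref{lem:cap} gives one measure $\Gamma$ per cell.

Suppose the signal lies in $A_j$. Then $i=(j+c)\bmod n$ is uniform, and
$v\le(1+\delta)t_i$. For any $t>0$, at most $n/t$ indices have $t_i\ge t$. By
part (a) of the lemma, the expected payment is at most
\[
\int t\,\P[(1+\delta)t_i\ge t]\dd\Gamma(t)\le1+\delta.
\]

Suppose the signal lies in $B_i$. Then $v\le1+\delta$, so the expected payment is
at most $(1+\delta)\,\Gamma([0,1+\delta])$. By part (b) with $s=t_i$,
\[
(1+\delta)\,\Gamma([0,1+\delta])\le(1-C+3\delta)\frac{t_i}{t_i-1}=(1-C+3\delta)\frac ni.
\]

Hence for some $c$ the revenue under $J^c$ is at most
\[
\frac{1+\delta+(1-C+3\delta)\sum_{i=m}^{n-1}1/i}{2-m/n}.
\]
As $n\to\infty$, $m/n\to\lambda\in(0,1]$ and $\delta\to0$, this tends to
$(1+(1-C)\ln(1/\lambda))/(2-\lambda)$.
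\end{proof}

\begin{proof}[Proof of the strict inequalities]
Let $C\in(0,1)$, so that $\Rdep(C)=(1-C)/\theta$ and $\Rex(C)=(1-C)/\eta$. The
first inequality holds because $\theta<1$.

For $z>\theta$ we have $h(z)\ge\min\{1,\ln(z/\theta)\}>1-\theta/z$. Hence
$I(\theta)>\tilde I(\theta)$, and
\[
\frac{\theta}{1+\tilde I(\theta)}>1-C=\frac{\eta}{1+\tilde I(\eta)}.
\]
So $\theta>\eta$, which is the second inequality.

For the third, let $f(\beta)=1+\beta-C\beta(1+\beta)\ln(1+1/\beta)$. We use the
following result from the proof of Theorem~1.1 of~\cite{TTW26a}. For the prior
with $\P[v\ge t]=(1+\beta)/t-\beta$ on $[1,1+1/\beta]$, which has
$p^*=\opt(\F)=1$, no $C$-consistent mechanism earns more than $f(\beta)$ under the
independent hallucination. The function $f$ tends to $1$ from below as
$\beta\to0$, and to $\infty$ as $\beta\to\infty$. We may therefore fix $\beta$
with $f(\beta)=\Rind(C)$.

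Run the mechanism of this section on that prior. It earns at least $\Rex(C)$,
since the independent hallucination is exchangeable. Each $\pi_a$ is strictly
increasing near $1$, so $P_s>1+1/\beta$ with positive probability. For
$s\le1+1/\beta$, replace every such price by $s$. This leaves $\min(P_s,s)$, and
hence consistency, unchanged. It strictly raises the revenue, because the old
prices never sold. Thus $\Rex(C)<f(\beta)=\Rind(C)$.
\end{proof}

\section{Conclusion}

A seller who knows that his signal is wrong can always ignore it, so for him no
signal is worse than an independent one. This reasoning fails for a seller who
must also be consistent. He cannot often price below the signal, and so he is
hurt by errors that tend to land just above the value. We have determined this
loss exactly when hallucinations have the right marginal and cannot be guessed.
In that setting, the worst-case frontier is attained by a mechanism that uses
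only the monopoly price and asks the buyer to know only her own value.

We close with three questions.
\begin{itemize}
\item What is the whole frontier for $\kappa$-bounded hallucinations? It is
$\Rind$ at $\kappa=1$, and Theorem~\ref{thm:perfect} gives its endpoint at $C=1$
for every $\kappa$.
\item Suppose that the signal is a sample from the posterior of $v$ given some
hidden information. Then $v$ and $s$ are conditionally independent and
identically distributed, which is stronger than exchangeability. Is independence
the worst case within this class?
\item Our consistency requirement holds for each value separately, as
in~\cite{TTW26a}. How does the frontier under dependence change if it need only
hold on average over the prior?
\end{itemize}

\end{document}
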